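# Exact High-Rate Error Exponents of Training-Based Decoding for a Class of Compound Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training-based receiver selects a product decoding metric from the joint type of the channel output and a known reference sequence, and then decodes with it. This paper determines the best error exponent of such receivers above a critical rate, with a converse that covers all codes, training patterns and estimators. The result holds for every class of discrete memoryless channels that is compact on each output alphabet and closed under lossless changes of the output alphabet and under mixtures revealed to the receiver. Such classes contain arbitrarily large output alphabets.

We then consider a positive channel, known up to these lossless changes, whose optimal input is unique and has full support. Training replaces its dispersion $V$, measured by the curvature of the exponent at capacity, with $V+2\Lambda$, where $\Lambda>0$ is the value of an explicit linear program. For the binary symmetric channel, $\Lambda$ equals the capacity $C$.

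The constant $V+2C$ also arises on a fixed output alphabet. It is the limiting dispersion for the channels of mutual information at least $C$ in a shrinking relative entropy ball around two randomly interleaved copies of a positive binary-input symmetric channel. Ordinary pilots with plug-in decoding attain it.

## I. Introduction

In principle, a receiver need not know the channel: maximum mutual information (MMI) decoding attains the random coding exponent of every discrete memoryless channel (DMC) [2, Ch. 10]. Receivers are seldom built this way. They estimate the channel, turn the estimate into a symbol metric, and hand that metric to the decoder.

Patel, Molina and Guillén i Fàbregas [1] studied what this costs. They fixed an estimate $\widehat W$ and expanded the worst random coding rates and exponents over the ball

$$\mathcal B(\widehat W,r)=\{W: D(\widehat W\|W|Q)\le r\}. \tag{1}$$

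Their analysis leaves two questions. The first is what the radius should be. With $\lambda n$ pilots of composition $Q$, the empirical channel equals $\widehat W$ with probability about $e^{-\lambda nD(\widehat W\|W|Q)}$. Hence (1) contains the channels that cannot be ruled out at exponent $\lambda r$, and a smaller ball must be paid for with rate. The second is whether the loss is unavoidable, since structured codes can beat random coding under mismatch [5].

We address both questions by optimizing the code, the training and the estimator together. The optimized problem has an exact solution, although the problem with one fixed metric is open.

### A. Notation

Sequences are written in boldface, and logarithms are natural. Input distribution $p$ and channel $W$ induce the output distribution $pW$ and the mutual information $I(p,W)$. A channel is *positive* if all its entries are. The conditional information variance is

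$$V(p,W)=\sum_x p(x)\operatorname{Var}_{W(\cdot|x)}\Big[\log\frac{W(Y|x)}{pW(Y)}\Big].$$

Gallager's function [3] is $E_{\rm G}(\rho,p)=-\log\sum_y\big(\sum_xp(x)W(y|x)^{1/(1+\rho)}\big)^{1+\rho}$. We use the standard estimates for types [2, Ch. 2], and write $\operatorname{poly}(n)$ for polynomial factors.

### B. Problem Setup

Let $\mathcal W$ be a nonempty class of DMCs with a common finite input alphabet $\mathcal X$, $|\mathcal X|\ge2$, and finite output alphabets. The receiver knows the output alphabet but not the channel. A *training-based scheme* of rate $R>0$ consists of a finite set $\mathcal U$ and, for every $n$:

1. a reference sequence $\boldsymbol u\in\mathcal U^n$;
2. a codebook $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(M)}\in\mathcal X^n$ with $M\ge e^{nR}$;
3. for each output alphabet $\mathcal Y$, a possibly randomized estimator that maps the joint type of $(\boldsymbol u,\boldsymbol y)$ to metrics $q_1,\dots,q_n:\mathcal X\times\mathcal Y\to[0,\infty)$.

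The decoder outputs

$$\widehat m=\arg\max_m\ \prod_{i=1}^nq_i\big(x_i^{(m)},y_i\big). \tag{2}$$

Ties count as errors. Breaking them at random changes the average error probability $p_{e,n}(W)$ by at most a factor of two.

Pilots are positions where $u_i$ determines the input. In superimposed training, $u_i$ only biases it. The estimator sees all positions, so it may also use the output statistics of the data, and it may be tailored to the codebook. The model excludes re-estimating the channel from tentative decoding decisions.

The exponent of a scheme on $\mathcal W$ is

$$\inf_{W\in\mathcal W}\ \liminf_{n\to\infty}-\frac1n\log p_{e,n}(W), \tag{3}$$

and $E(R,\mathcal W)$ is its supremum over all schemes of rate $R$. If an exponent at rate $C-\gamma$ behaves as $\gamma^2/(2v)$ when $\gamma\downarrow0$, we call $v$ the *dispersion*. For a known channel with positive information variance, this is the usual dispersion [17].

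### C. Overview of Mismatched Decoding

For a fixed channel and metric, no general formula is known for the capacity or the reliability function [4]. Single-letter converses appear in [6], [7], and [8] gives a recent account.

For a convex compound class, the metric matched to the worst channel achieves capacity [9]. See [10] for an extension and [11] for error exponents. Our achievability proof applies this convexity idea separately to each type that the estimator can observe.

### D. Overview of Training

Feder and Lapidoth [12, App. I] showed by example that training followed by plug-in decoding need not attain the random coding exponent. Random coding exponents with training were studied in [13], and rate lower bounds were optimized over the training in [14]. Converses exist for special models, including variable-length coding with feedback [15] and a Gaussian channel with unknown gain [16]. We know of no earlier exact exponent, for general classes that require training, in which the code, the training and the estimator are all optimized.

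### E. Contributions and Paper Outline

1. In Section III, we find $E(R,\mathcal W)$ above a critical rate for the *closed* classes defined in Section II. The converse averages the decoding metric over output permutations that the estimator cannot detect. Group averaging is classical in statistics [18]. Here it reduces mismatched decoding to a sphere-packing problem with no loss in the exponent.

2. In Section IV, we find the dispersion for the smallest closed class containing a positive channel whose optimal input is unique and has full support. It always exceeds the dispersion of MMI decoding. Over all binary-input channels that support a given rate with uniform inputs, training loses an unbounded factor near capacity.

3. In Section V, we return to the ball (1) on a fixed alphabet, keeping the channels whose mutual information is at least that of the center. When the center is two randomly interleaved copies of a positive binary-input symmetric channel, plug-in decoding has the best dispersion of any training-based scheme as $r\to0$.

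Section VI concludes, and the appendices contain the proofs.

## II. A Class of Compound Channels

The *reduced form* of a channel is obtained by deleting zero columns and adding together proportional columns. Two channels are *equivalent* if their reduced forms agree up to the names of the outputs. They then differ only by relabeling outputs and splitting or merging proportional ones, and no receiver that knows the channel can do better on one than on the other.

The *revealed mixture* $\bigoplus_j\omega_jW_j$ draws an index $j$ with probability $\omega_j$, independently at each use, applies $W_j$, and outputs $(j,y)$. It models subchannels reached through an ideal random interleaver whose choices are known to the receiver but not to the encoder.

**Definition 1.** A class $\mathcal W$ is *closed* if

1. it contains every channel equivalent to one of its members;
2. it contains every finite revealed mixture of its members;
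3. its members with any given output alphabet form a compact set.

One example is $\{W:I(Q,W)\ge C\}$, the set of all channels that support rate $C$ with input $Q$. Another is $[W]$, the set of channels equivalent to a given $W$. For the binary symmetric channel (BSC), $[W]$ includes any collection of interleaved BSCs with the same crossover probability and unknown polarities.

MMI decoding attains the random coding exponent of $W$ throughout $[W]$. The shortfall of $E(R,[W])$ below that exponent is therefore due entirely to the receiver architecture.

## III. Error Exponents

A *design* is a distribution $P$ of $(U,X)$ with $U$ finite. Given a channel $W$, call a distribution $T$ of $(U,X,Y,Z)$ *admissible* if $Z$ is finite, $T_{UX}=P$, and $U-Z-Y$ is a Markov chain. Define

$$J(T,W)=D(T_{Y|UX}\|W|P)+I_T(U,X;Z|Y), \tag{4}$$

$$E_0(\rho,P,W)=\inf_{T\text{ admissible}}\big\{J(T,W)+\rho\,I_T(X;Z|U)\big\}, \tag{5}$$

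and

$$E_0(\rho)=\sup_P\inf_{W\in\mathcal W}E_0(\rho,P,W),\qquad R_{\rm cr}=\sup_{\rho>1}\frac{E_0(\rho)-E_0(1)}{\rho-1}. \tag{6}$$

**Theorem 1.** For every closed class $\mathcal W$ and every $R>0$,

$$E(R,\mathcal W)\ \ge\ \sup_{0\le\rho\le1}\{E_0(\rho)-\rho R\}, \tag{7}$$

with equality whenever $R>R_{\rm cr}$.

*Proof.* See Appendix A. ∎

Four points help in reading the formula.

1) *Meaning of the variables.* The Markov chain says that outputs with the same $Z$ look alike to the estimator. The decoder is then no better than one that observes only $Z$, and it fails when $I(X;Z|U)<R$. The exponent of this event is $J$. Restricting (5) to $Z=Y$ recovers the classical constant-composition expression.

2) *Range of rates.* Since $J\ge0$, we have $E_0(\rho)\le\rho E_0(1)$ for $\rho\ge1$, so $R_{\rm cr}\le E_0(1)$. The choice $Z=Y$ shows that $E_0(1)$ is at most the cutoff rate of any member of the class.

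3) *A single channel.* For $\mathcal W=[W]$, the infimum over channels in (6) can be dropped. To see this, note that
$$J(T,W)=\min_{K_{Z|Y}}D(T_{YZ|UX}\|W\times K|P).$$
Merging proportional outputs preserves admissibility and, by data processing, does not increase $J$. Splitting $Y$ independently preserves both admissibility and $J$. Neither operation changes $I(X;Z|U)$.

4) *Cardinalities.* By Carathéodory's theorem, $|\mathcal Z|\le|\mathcal U||\mathcal X||\mathcal Y|+1$ suffices in (5). We claim no bound on $|\mathcal U|$.

## IV. Rates Close to Capacity

Let $W$ be positive, with capacity $C$ and optimal input $Q$. Put $Q_Y=QW$, $V=V(Q,W)$, and

$$\ell_p(y)=\frac{pW(y)}{Q_Y(y)},\qquad c(p)=C-I(p,W).$$

We write $\ell_x$ when $p$ is the point mass at $x$. For a distribution $\pi$ on $\mathcal Y$, let $G_\pi(f)=\exp\mathbb E_\pi[\log f]$ be the geometric mean, and define

$$A(\pi,p)=\mathbb E_\pi[\ell_p]-G_\pi(\ell_p),\qquad B(\pi)=\sum_xQ(x)\,\mathbb E_\pi\Big[\ell_x\log\frac{\ell_x}{\mathbb E_\pi[\ell_x]}\Big]. \tag{8}$$

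Finally, let

$$\Lambda=\inf\Big\{\sum_j\nu_jc(p_j):\ \sum_j\nu_jA(\pi,p_j)\ge B(\pi)\ \text{ for all }\pi\Big\}, \tag{9}$$

where the infimum is over finite families of input distributions $p_j$ and weights $\nu_j>0$.

**Theorem 2.** Let $W$ be positive, and suppose that its capacity-achieving input is unique and has full support. Then $0<\Lambda<\infty$ and

$$\lim_{\gamma\downarrow0}\frac{E(C-\gamma,[W])}{\gamma^2}=\frac1{2(V+2\Lambda)}. \tag{10}$$

Moreover, for every $\Lambda'\in(0,\Lambda)$ there is a number $N$, independent of $\gamma$, such that the corresponding limit superior for the members of $[W]$ with at most $N$ outputs is at most $1/(2(V+2\Lambda'))$.

*Proof.* See Appendix B. ∎

In (9), $B(\pi)$ is the information lost when outputs are confused in proportions $\pi$. A training symbol drawn from $p$ costs rate $c(p)$ and supplies evidence $A(\pi,p)$ against that confusion. The program finds the cheapest training that guards against every confusion.

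### A. Example: Binary-Input Symmetric Channels

With inputs $x=\pm1$ and $Q$ uniform, any channel can be written as

$$W(y|x)=Q_Y(y)(1+xa_y),\qquad |a_y|\le1. \tag{11}$$

It is *symmetric* if $a_Y$ and $-a_Y$ have the same law under $Q_Y$.

**Corollary 1.** Every positive binary-input symmetric channel with $C>0$ has $\Lambda\ge C$. For the BSC with crossover probability in $(0,1/2)$, $\Lambda=C$.

The proof is in Appendix C. For crossover probability $0.11$, we have $V\approx0.428$ and $V+2C\approx1.121$. Near capacity, the best training-based scheme on $[W]$ attains about 38% of the exponent of MMI decoding.

### B. Example: All Channels That Support a Given Rate

**Corollary 2.** Let $0<C<\log2$, and let $\mathcal W_C$ contain all binary-input channels, on all finite output alphabets, whose mutual information with uniform inputs is at least $C$. Then $E(C-\gamma,\mathcal W_C)=o(\gamma^2)$, whereas MMI decoding attains an exponent of order $\gamma^2$ on $\mathcal W_C$.

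This is also proved in Appendix C.

## V. A Relative Entropy Ball on a Fixed Alphabet

Fix a positive channel $W_\circ$ and a fully supported input $Q$, with $C=I(Q,W_\circ)>0$ and $V=V(Q,W_\circ)$. Consider

$$\mathcal W_r=\{W\in\mathcal B(W_\circ,r):I(Q,W)\ge C\},\qquad V_r=\max_{W\in\mathcal W_r}V(Q,W). \tag{12}$$

The mutual information constraint removes the $\sqrt r$ loss of [1], which comes from the channel itself getting worse. By continuity, $V_r\to V$ as $r\to0$. The class $\mathcal W_r$ has one output alphabet and is not closed.

**Theorem 3.** Fix $r>0$.

(i) Pilots of composition $Q$, with their empirical channel used as the decoding metric, give

$$\liminf_{\gamma\downarrow0}\frac{E(C-\gamma,\mathcal W_r)}{\gamma^2}\ge\frac1{2(V_r+2C)}. \tag{13}$$

(ii) If $W_\circ=\frac12W_{\rm s}\oplus\frac12W_{\rm s}$ for a positive binary-input symmetric channel $W_{\rm s}$, and $Q$ is uniform, then

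$$\limsup_{\gamma\downarrow0}\frac{E(C-\gamma,\mathcal W_r)}{\gamma^2}\le\frac1{2(V+2C)}. \tag{14}$$

*Proof.* See Appendix D. ∎

The pilot fraction used in (i) is $\gamma/(V_r+2C)$. In the setting of (ii), which needs only four outputs when $W_{\rm s}$ is a BSC, the penalty $2C$ persists however small the ball is. Structured codes, superimposed training and other estimators cannot remove it.

## VI. Conclusion

For closed classes of channels, the price of separating estimation from decoding is given exactly by Theorem 1 at high rates. Under the assumptions of Theorems 2 and 3, it appears near capacity as an explicit addition to the dispersion.

Our converse needs outputs that can be permuted without leaving the class. It does not settle low rates or the mismatch capacity of a fixed metric. Nor does it settle small balls around a channel with no proportional outputs, for which we prove only (13).

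## Appendix A: Proof of Theorem 1

Write $E_0(\rho,P)=\inf_{W\in\mathcal W}E_0(\rho,P,W)$. This lies in $[0,\rho\log|\mathcal X|]$, as the choice $T_{UXY}=P\times W$, $Z=Y$ shows.

### I. A Symmetrization Lemma

Given a scheme, let $P_n$ be a most frequent joint type of the pairs $(\boldsymbol u,\boldsymbol x^{(m)})$. Any limit point of $(P_n)$ is called a design of the scheme.

**Lemma 1.** Let $P$ be a design of a scheme of rate $R$. Let $W$ be a DMC and $\sigma$ a permutation of its outputs, of order $k$. Define $W_g(\sigma^gy|x)=W(y|x)$. Let $T$ be a distribution of $(U,X,Y)$ with $T_{UX}=P$, and let $Z$ be the orbit of $Y$ under $\sigma$. Suppose that

(a) $T(u,\sigma y)=T(u,y)$ for all $u,y$;

(b) the set of fixed points of $\sigma$ has positive mass under every $W(\cdot|x)$, and under $T(\cdot|u,x)$ whenever $P(u,x)>0$;

(c) $I_T(X;Z|U)<R$.

Then the exponent of the scheme on $\{W_0,\dots,W_{k-1}\}$ is at most $D(T_{Y|UX}\|W|P)$.

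*Proof.* Assume that the divergence is finite, and pass to a subsequence with $P_n\to P$.

We first round $T$ to a type. Give each $(u,y)$ with $\sigma y\ne y$ the count $\lfloor nT(u,y)\rfloor$. Divide it among the inputs in proportion to $T(x|u,y)$, with bounded rounding error and keeping zero entries zero. By (b), for large $n$ this uses at most $nP_n(u,x)$ positions for each $(u,x)$. Assign the remaining positions to fixed outputs in proportion to $T(\cdot|u,x)$. If $P(u,x)=0$, assign them to a fixed output with $W(y|x)>0$.

We obtain types $T_n\to T$ that have $(U,X)$-marginal $P_n$, satisfy (a), and vanish wherever $W$ does. Their divergences from $W$ therefore converge to that of $T$.

Keep the $M'\ge M/\operatorname{poly}(n)$ messages of joint type $P_n$. For each, let $\mathcal S_m$ be the set of $\boldsymbol y$ such that $(\boldsymbol u,\boldsymbol x^{(m)},\boldsymbol y)$ has type $T_n$. Condition on the estimator's randomness. By (a), all sequences $\sigma^g\boldsymbol y$ with $\boldsymbol y\in\bigcup_m\mathcal S_m$ present the same type to the estimator. They all produce the same metrics $q_i$.

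Call $(m,\boldsymbol y)$, with $\boldsymbol y\in\mathcal S_m$, *good* if $\sigma^g\boldsymbol y$ is decoded to $m$ for every $g$. Multiplying the $k$ strict inequalities against each competitor shows that $m$ is then the unique maximizer of (2) for the metrics

$$\bar q_i(x,y)=\prod_{g=0}^{k-1}q_i(x,\sigma^gy).$$

These depend on $y$ only through its orbit. In a good pair, the orbit sequence $\boldsymbol z$ thus determines $m$.

If $\boldsymbol y$ is uniform on $\mathcal S_m$, then $\boldsymbol z$ is uniform on a set of at least $e^{nH_{T_n}(Z|U,X)}/\operatorname{poly}(n)$ sequences. All these sets lie in one set of at most $e^{nH_{T_n}(Z|U)}$ sequences. The fraction of good pairs is therefore at most

$$\operatorname{poly}(n)\,e^{nI_{T_n}(X;Z|U)}/M',$$

which tends to zero by (c). Every other pair contributes $W^n(\boldsymbol y|\boldsymbol x^{(m)})/M$ to some $p_{e,n}(W_g)$. Hence

$$\sum_{g=0}^{k-1}p_{e,n}(W_g)\ge e^{-nD(T_{Y|UX}\|W|P)-o(n)}.$$

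The bound is uniform in the estimator's randomness, and the lemma follows. ∎

### II. The Converse

Let $P$ be a design of a scheme of rate $R$. Take $W\in\mathcal W$ and an admissible $T$ with $I_T(X;Z|U)<R$ and $J(T,W)<\infty$. We show that the exponent of the scheme is at most $J(T,W)$.

Discard the values of $Z$ of zero probability, and fix $\delta\in(0,1)$. For large $k$ and each $z$, choose a list $y_{z,0},\dots,y_{z,k-1}$ in which $y$ occurs $k_{yz}$ times. We require that $k_{yz}/k\to T(y|z)$ and that $k_{yz}>0$ exactly when $T(y,z)>0$. With $y=y_{z,l}$, set

$$W'(z,l|x)=(1-\delta)\frac{W(y|x)T(z|y)}{k_{yz}},\qquad T'(u,x,z,l)=(1-\delta)\frac{T(u,x,y,z)}{k\,T(y|z)}.$$

Add one spare output for each $y$. Under $W'$ it receives what remains of $W(y|x)$, which is at least $\delta W(y|x)$. Thus $W'$ is equivalent to $W$. Under $T'$, the mass remaining from $P(u,x)$ tends to $\delta P(u,x)$ as $k\to\infty$. Spread it over the spare outputs according to $W(\cdot|x)$.

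Let $\sigma$ fix the spare outputs and map $(z,l)$ to $(z,l+1\bmod k)$. The Markov chain gives $T'(u,z,l)=(1-\delta)T(u,z)/k$, so (a) holds. Condition (b) holds for large $k$. Writing $Y'$ for the output and $Z'$ for its orbit, we have

$$\limsup_{k\to\infty}D(T'_{Y'|UX}\|W'|P)\le(1-\delta)\,\mathbb E_T\Big[\log\frac{T(Y,Z|U,X)}{W(Y|X)T(Z|Y)}\Big]=(1-\delta)J(T,W),$$

$$\limsup_{k\to\infty}I_{T'}(X;Z'|U)\le(1-\delta)I_T(X;Z|U)+\delta\log|\mathcal X|.$$

For small $\delta$, (c) holds too. Every $W'_g$ belongs to $\mathcal W$, so Lemma 1 proves the claim.

Now let $\mathcal K$ be the set of pairs $(I,J)=(I_T(X;Z|U),J(T,W))$ with $W\in\mathcal W$, $T$ admissible and $J$ finite. It is convex: to average two pairs, take the revealed mixture of the two channels and append its index to both $Y$ and $Z$.

Suppose that the scheme has exponent at least $E$, with $E$ finite. By the claim, $\mathcal K$ misses the quadrant $\{I<R,\ J<E\}$. Hence there are $\kappa,\rho\ge0$, not both zero, with

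$$\kappa J+\rho I\ge\kappa E+\rho R\quad\text{on }\mathcal K.$$

If $\kappa=0$, then $I\ge R$ on $\mathcal K$. This gives $E_0(\rho')\ge\rho'R$ for all $\rho'$, and so $R\le R_{\rm cr}$. For $R>R_{\rm cr}$ we may therefore take $\kappa=1$, which gives $E\le E_0(\rho)-\rho R$. If $\rho>1$, the definition of $R_{\rm cr}$ bounds this by $E_0(1)-R$. This proves the converse.

### III. Achievability

Fix $P$, $\rho\in[0,1]$ and $E'<E_0(\rho,P)$. Fix also an output alphabet $\mathcal Y$ that occurs in $\mathcal W$. For a distribution $T$ of $(U,X,Y)$, put $I(T)=I_T(X;Y|U)$ and

$$F(T)=\min_WD(T_{Y|UX}\|W|T_{UX}),$$

where the minimum is over members of $\mathcal W$ with output alphabet $\mathcal Y$. By compactness, $F$ is lower semicontinuous.

For a distribution $S$ of $(U,Y)$ with $S_U=P_U$, let $\mathcal T_S$ be the polytope of distributions with marginals $P$ and $S$. On it define

$$\bar F(T)=\inf\Big\{\sum_j\omega_jF(T_j):\ T=\sum_j\omega_jT_j,\ T_j\in\mathcal T_S\Big\},$$

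the infimum being over finite convex combinations. This function is convex. It is lower semicontinuous by Carathéodory's theorem and the corresponding property of $F\ge0$. We claim that

$$\bar F(T)+\rho I(T)\ge E_0(\rho,P)\quad\text{on }\mathcal T_S. \tag{15}$$

Indeed, let $W_j$ attain $F(T_j)$. For the channel $\bigoplus_j\omega_jW_j\in\mathcal W$, use the distribution $\omega_jT_j(u,x,y)$ and let $Z$ be the second coordinate of the output $(j,y)$. All $T_j$ have marginal $S$, so the index is independent of $(U,Z)$ and the distribution is admissible. Its objective in (5) is $\sum_j\omega_jF(T_j)+\rho I(T)$.

The function $I$ is continuous and convex on $\mathcal T_S$. By (15), the closed convex epigraph of $\bar F$ is disjoint from the compact convex set

$$\{(T,d):T\in\mathcal T_S,\ E'-\log|\mathcal X|\le d\le E'-\rho I(T)\}.$$

If the epigraph is nonempty, a hyperplane strictly separates the two sets. It is not vertical, because the second set projects onto all of $\mathcal T_S$. There is thus a real function $w(u,x,y)$ with

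$$F(T)+\mathbb E_T[w]>0>E'-\rho I(T')+\mathbb E_{T'}[w]\qquad\text{for all }T,T'\in\mathcal T_S.$$

In particular,

$$\mathbb E_{T'}[w]\ge\mathbb E_T[w]\quad\Longrightarrow\quad F(T)+\rho I(T')>E'. \tag{16}$$

If the epigraph is empty, (16) holds for any $w$.

By lower semicontinuity and compactness, (16) remains true when the marginals of $T$ and $T'$ lie in some neighborhood of $(P,S)$. Finitely many such neighborhoods cover all pairs $(P,S)$. Choose types $P_n\to P$. For large $n$, the pair formed by $P_n$ and the observed type lies in one of the neighborhoods. The estimator takes the associated $w$ and outputs $q_i(x,y)=e^{w(u_i,x,y)}$.

Let $\boldsymbol u$ have the $U$-marginal of $P_n$ as its type. Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly among those of joint type $P_n$ with $\boldsymbol u$. Let $\varepsilon_T$ be the error probability when the message is uniform and the output is uniform among the sequences giving joint type $T$.

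A competitor has joint type $T'$ with probability at most $\operatorname{poly}(n)e^{-nI(T')}$. The union bound, the inequality $\min\{1,v\}\le v^\rho$, and (16) give

$$\mathbb E\Big[\sum_Te^{-nF(T)}\varepsilon_T\Big]\le\operatorname{poly}(n)\,e^{-n(E'-\rho R)}.$$

The sum in brackets bounds $p_{e,n}(W)$ for every $W\in\mathcal W$ with output alphabet $\mathcal Y$. We may take $\mathcal Y=\{1,\dots,k\}$. By Markov's inequality, one codebook makes this sum at most $2^{k+1}$ times its mean for all $k$ at once. The resulting scheme has exponent at least $E'-\rho R$. Optimizing over $E'$, $P$ and $\rho$ proves (7). ∎

## Appendix B: Proof of Theorem 2

### I. The Linear Program

Replacing $W$ by its reduced form changes neither $[W]$ nor $\Lambda$, so we do this. Since $Q$ has full support,

$$\sum_yW(y|x)\log\ell_x(y)=C\quad\text{for all }x, \tag{17}$$

and hence $c(p)=D(pW\|Q_Y)$. The rows of $W$ are linearly independent, since a dependence would produce another optimal input. Thus $C>0$ and $c(p)\ge\text{const}\cdot\|p-Q\|^2$. Also $V>0$, because $\ell_x$ has mean one under $Q_Y$ and cannot equal $e^C$ everywhere.

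By Pinsker's inequality and the bound of relative entropy by chi-squared distance, $B(\pi)$ is within constant factors of $\sum_x\operatorname{Var}_\pi[\ell_x]$. The vectors $(\ell_x(y))_x$ are distinct, so this sum is at least a constant times $1-\max_y\pi(y)$. We will use the following consequence.

> **(S)** Let a function be jointly smooth in $\pi$ and in further parameters ranging over a compact set, and let it vanish whenever $\pi$ is a point mass. Then it is uniformly $O(B(\pi))$, and so is each of its derivatives in those parameters.

Strong concavity of the logarithm gives $A(\pi,p)\ge\text{const}\cdot\operatorname{Var}_\pi[\ell_p]$. Point masses $p_j$ with large weights are therefore feasible in (9), and $\Lambda<\infty$.

For $\pi$ not a point mass and $p\ne Q$, put

$$\kappa(\pi,p)=\frac{A(\pi,p)}{B(\pi)c(p)}.$$

By (S), the functions $A(\pi,\cdot)/B(\pi)$ are bounded in $C^3$, hence totally bounded in $C^2$. They are nonnegative and vanish at the interior point $Q$, so their gradients vanish there too. Since $c(p)\ge\text{const}\cdot\|p-Q\|^2$, the family $\{\kappa(\pi,\cdot)\}$ is totally bounded in the supremum norm.

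Normalizing the weights $\nu_jc(p_j)$ in (9) gives

$$\frac1\Lambda=\sup_{\bar\nu}\inf_\pi\sum_j\bar\nu_j\kappa(\pi,p_j),$$

where $\bar\nu$ ranges over finitely supported probability distributions. Since $\kappa$ is bounded, $\Lambda>0$.

By continuity, the infimum may be restricted to rational $\pi$. Given $\Lambda'\in(0,\Lambda)$, choose finitely many rational $\pi_i$ whose functions $\kappa(\pi_i,\cdot)$ form a $(1/\Lambda'-1/\Lambda)$-net of that family. The finite-dimensional minimax theorem supplies probabilities $\bar\mu_i$ with $\sum_i\bar\mu_i\kappa(\pi_i,p)\le1/\Lambda'$ for all $p\neq Q$. With $\mu_i=\Lambda'\bar\mu_i/B(\pi_i)$, we obtain

$$\sum_i\mu_iB(\pi_i)=\Lambda',\qquad\sum_i\mu_iA(\pi_i,p)\le c(p)\quad\text{for all }p. \tag{18}$$

### II. The Converse

Let $P$ be a design of a scheme of rate $C-\gamma$. Put $p_u=P_{X|U=u}$ and $\alpha=\mathbb E[c(p_U)]$, so that $I(X;Y|U)=C-\alpha$ under $P\times W$. If $\alpha>\gamma$, Lemma 1 with the identity permutation shows that the exponent is zero. Assume then that $\alpha\le\gamma$, which implies $\mathbb E\|p_U-Q\|^2=O(\gamma)$. Set

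$$\gamma'=\gamma+\gamma^{5/4},\qquad s=\min\Big\{\frac\alpha{\Lambda'},\frac{\gamma'-\alpha}V\Big\},\qquad\tau=\frac{\gamma'-\alpha-sV}{\Lambda'}. \tag{19}$$

Both $s$ and $\tau$ are nonnegative and $O(\gamma)$. All estimates below are uniform in $P$.

Let $k$ be a common denominator of the $\pi_i$, and let the list $y_{i,0},\dots,y_{i,k-1}$ have type $\pi_i$. Define $W'\in[W]$, with outputs $(i,l)$ and $y\in\mathcal Y$, by

$$W'(i,l|x)=\frac{\tau\mu_i}k\ell_x(y_{i,l}),\qquad W'(y|x)=W(y|x)\Big(1-\tau\sum_i\mu_i\frac{\pi_i(y)}{Q_Y(y)}\Big).$$

Its alphabet does not depend on $\gamma$. Define also

$$T(i,l|u,x)=W'(i,l|x)\frac{G_{\pi_i}(\ell_{p_u})}{\ell_{p_u}(y_{i,l})},\qquad T(y|u,x)=W'(y|x)(1+\xi),$$

where $\xi=-s(\log\ell_x(y)-C)+\beta(u,x)$ and $\beta$ normalizes each row. By (17), $\beta(u,x)=O(\gamma\|p_u-Q\|+\gamma^2)$.

Since $T(i,l|u)$ does not depend on $l$, the cyclic shift of $l$ that fixes $\mathcal Y$ satisfies (a) and (b) of Lemma 1 for small $\gamma$.

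*The divergence.* Write each term as $T\log(T/W')-T+W'$. Given $u$, the outputs $(i,\cdot)$ contribute

$$\tau\mu_i\,\mathbb E_{\pi_i}\Big[G\log\frac G{\ell_{p_u}}-G+\ell_{p_u}\Big]=\tau\mu_iA(\pi_i,p_u),\qquad G=G_{\pi_i}(\ell_{p_u}).$$

The outputs in $\mathcal Y$ contribute $\frac12\mathbb E_{P\times W}[\xi^2]+O(\gamma^3)$ in total. By (18),

$$D(T\|W'|P)\le\tau\alpha+\tfrac12s^2V+O(\gamma^{5/2}). \tag{20}$$

*The mutual information.* For a positive vector $v$, let

$$\Phi_p(v)=\sum_xp(x)v_x\log\frac{v_x}{\sum_{x'}p(x')v_{x'}}.$$

This function is smooth and homogeneous of degree one. Mutual information is the sum of $\Phi_p$ over the columns of the channel. Also $B(\pi)=\mathbb E_\pi[\Phi_Q(\ell)]-\Phi_Q(\mathbb E_\pi[\ell])$, where $\ell=(\ell_x)_x$.

Given $u$, and up to $O(\gamma\|p_u-Q\|+\gamma^2)$, the fixed outputs contribute

$$I(p_u,W)-\tau\sum_i\mu_i\mathbb E_{\pi_i}[\Phi_Q(\ell)]-sV,$$

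and orbit $i$ contributes $\tau\mu_i\Phi_Q(\mathbb E_{\pi_i}[\ell])$. Averaging and using (18), we get

$$I_T(X;Z|U)=C-\alpha-\tau\Lambda'-sV+O(\gamma^{3/2}). \tag{21}$$

By (19), this is below $C-\gamma$ for small $\gamma$, so Lemma 1 applies. Either $\tau=0$ or $\alpha=s\Lambda'$, and in both cases

$$\tau\alpha=s(\gamma'-\alpha-sV)\le s(\gamma'-s\Lambda'-sV).$$

By (20), the exponent is at most

$$s\gamma'-\tfrac12s^2(V+2\Lambda')+O(\gamma^{5/2})\le\frac{\gamma^2}{2(V+2\Lambda')}+o(\gamma^2).$$

This proves the statement on bounded alphabets. Letting $\Lambda'\uparrow\Lambda$ gives the upper bound in (10).

### III. Achievability

Fix $\Lambda''>\Lambda$. Scaling a nearly optimal solution of (9) gives $\delta>0$ and a finite family $(\nu_j,p_j)_{j\ge1}$ with

$$\sum_j\nu_jc(p_j)\le\Lambda'',\qquad\sum_j\nu_jA(\pi,p_j)\ge(1+\delta)B(\pi)\quad\text{for all }\pi.$$

For small $\rho$, let $P(j)=\rho\nu_j$, put the remaining mass on $U=0$, and let $P_{X|U=u}=p_u$ with $p_0=Q$. Define

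$$f_u(y)=\Big(\sum_xp_u(x)\ell_x(y)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad f=\sum_uP(u)f_u,\qquad h_u=\frac{f_u}f.$$

Let $\eta_{uy}$ be the distribution on $\mathcal X$ proportional to $p_u(x)\ell_x(y)^{1/(1+\rho)}$.

Take any admissible $T$, and write $\pi_z=T_{Y|Z=z}$. The Markov chain gives $T(u,x,y,z)=T(y,z)T(u|z)T(x|u,y,z)$. Substituting in (4), we find

$$J+\rho I(X;Y,Z|U)=D(T_Y\|Q_Y)+\mathbb E\Big[\log\frac{T(U|Z)}{P(U)f_U(Y)}\Big]+(1+\rho)\,\mathbb E\big[D(T_{X|UYZ}\|\eta_{UY})\big]. \tag{22}$$

To reach (5), we must subtract $\rho I(X;Y|U,Z)$. Abbreviate $t=T_{X|uyz}$, $\eta=\eta_{uy}$ and $\bar\eta=\mathbb E_{\pi_z}[\eta_{uY}]$. Then

$$D(t\|\bar\eta)=D(t\|\eta)+D(\eta\|\bar\eta)+\sum_x(t(x)-\eta(x))\log\frac{\eta(x)}{\bar\eta(x)}.$$

On the support of $p_u$, both $\eta$ and $\bar\eta$ are bounded away from zero. By Pinsker's inequality, the last sum is at most a constant times $\sqrt{D(t\|\eta)D(\eta\|\bar\eta)}$. Hence, for a constant $K$,

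$$\rho D(t\|\bar\eta)\le(1+\rho)D(t\|\eta)+\rho(1+K\rho)D(\eta\|\bar\eta).$$

The average of $D(t\|\bar\eta)$ is at least $I(X;Y|U,Z)$. Put

$$b_u(\pi)=(1+K\rho)\,\mathbb E_\pi\big[D(\eta_{uY}\|\mathbb E_\pi[\eta_{uY}])\big].$$

Given $(U,Z)=(u,z)$, the output has law $\pi_z$. Therefore (22) yields

$$J+\rho I(X;Z|U)\ge D(T_Y\|Q_Y)-\mathbb E[\log f(Y)]+\mathbb E\Big[\log\frac{T(U|Z)}{P(U)G_{\pi_Z}(h_U)e^{\rho b_U(\pi_Z)}}\Big]. \tag{23}$$

At $\rho=0$ we have $h_u=\ell_{p_u}$ and $b_0=B$. By (S), uniformly in $\pi$ and for $j\ge1$,

$$\mathbb E_\pi[h_j]-G_\pi(h_j)=A(\pi,p_j)+O(\rho B),\qquad b_0=B+O(\rho B),\qquad b_j=O(B).$$

Also $h_0=1+O(\rho)$, $G_\pi(h_0)\le\mathbb E_\pi[h_0]$, and $\sum_uP(u)h_u=1$. Consequently, for small $\rho$ and all $\pi$,

$$\sum_uP(u)G_\pi(h_u)e^{\rho b_u(\pi)}\le1-\rho\sum_j\nu_jA(\pi,p_j)+\rho B(\pi)+O(\rho^2B(\pi))\le1.$$

By the log-sum inequality, the last term in (23) is nonnegative, and the first two sum to at least $-\log\mathbb E_{Q_Y}[f]$. Thus

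$$E_0(\rho,P,W)\ge-\log\sum_uP(u)e^{-E_{\rm G}(\rho,p_u)}\ge\rho C-\tfrac12\rho^2(V+2\Lambda'')-O(\rho^3).$$

The last step uses $E_{\rm G}(\rho,Q)=\rho C-\rho^2V/2+O(\rho^3)$ and $E_{\rm G}(\rho,p_j)=\rho(C-c(p_j))+O(\rho^2)$. Apply Theorem 1, together with point 3) following it, at $\rho=\gamma/(V+2\Lambda'')$. Letting $\Lambda''\downarrow\Lambda$ completes the proof. ∎

## Appendix C: Binary-Input Channels

Describe an input distribution by its mean $t\in[-1,1]$. For a symmetric channel (11), we have $\ell_t(y)=1+ta_y$, $c(t)=\mathbb E[\varphi(ta_Y)]$ and $C=c(1)$, where

$$\varphi(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.$$

For summable weights $w_k\ge0$, not all zero, and decreasing $d_k>0$, Chebyshev's sum inequality gives

$$\frac{\sum_kw_kt^{2k}}{\sum_kw_k}\le\frac{\sum_kd_kw_kt^{2k}}{\sum_kd_kw_k}. \tag{24}$$

Differentiating the constraint in (9) at the point mass on $y$, in the direction of $y'$, shows that every feasible family satisfies

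$$\sum_j\nu_j\Big[\ell_{t_j}(y)\log\frac{\ell_{t_j}(y)}{\ell_{t_j}(y')}-\ell_{t_j}(y)+\ell_{t_j}(y')\Big]\ge D(Q_{X|y'}\|Q_{X|y}), \tag{25}$$

where $Q_{X|y}$ is the posterior under $Q\times W$.

### I. Proof of Corollary 1

Take $a_y=a\ne0$ and $a_{y'}=-a$. Adding (25) to its version with $y$ and $y'$ exchanged gives

$$\sum_j\nu_j\,t_ja\operatorname{artanh}(t_ja)\ge a\operatorname{artanh}a.$$

By (24), with $w_k=a^{2k}/(2k-1)$ and $d_k=1/(2k)$, this implies $\sum_j\nu_j\varphi(t_ja)\ge\varphi(a)$. Averaging over $a=a_Y$ gives $\Lambda\ge C$.

For the BSC, write $a_y=\pm a$ with $a=\tanh\theta$, and let $\pi$ have masses $(1\pm b)/2$. Give weight $1/2$ to each of $t=\pm1$, at cost $C$. The constraint in (9) becomes

$$\Delta(b):=1-\frac{\cosh b\theta}{\cosh\theta}-\varphi(a)+\varphi(ab)\ge0\qquad\text{for }|b|\le1.$$

We have $\Delta(1)=\Delta'(1)=0$. Also $\Delta(0)=1-\sqrt{1-a^2}-\varphi(a)>0$, since this expression vanishes at $a=0$ and has derivative $\sinh\theta-\theta>0$ in $a$.

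For $k\ge1$, the coefficient of $b^{2k}$ in $\Delta$ is negative exactly when $(2k-2)!\,(a/\theta)^{2k}\cosh\theta<1$. The left side is log-convex in $k$, so the coefficients change sign at most twice.

By Descartes' rule for power series [19, Part V], the number of positive zeros inside the radius of convergence, counted with multiplicity, is at most the number of sign changes. Here the radius is $1/a>1$, and $b=1$ is a double zero. Hence $\Delta>0$ on $[0,1)$. Since $\Delta$ is even, the constraint holds and $\Lambda=C$. ∎

### II. Proof of Corollary 2

For $a$ close to one, there is a positive symmetric channel $W$ of capacity $C$ whose values $a_y$ are $-a$, $0$ and $a$. Apply (25) with $a_y=a$ and $a_{y'}=0$. Using $(1+v)\log(1+v)-v\le v^2$, we obtain

$$\sum_j\nu_jt_j^2\ge\tfrac12\log\frac1{1-a^2}.$$

Since $v^2/2\le\varphi(v)\le v^2$, we have $c(t)\ge Ct^2/2$. Hence $\Lambda\ge\frac C4\log\frac1{1-a^2}$. Now $[W]\subset\mathcal W_C$, so Theorem 2 and the limit $a\to1$ give the first claim.

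For any binary-input channel with uniform inputs,

$$e^{-E_{\rm G}(\rho,Q)}=\mathbb E\Big[\Big(\tfrac12(1+a_Y)^{\frac1{1+\rho}}+\tfrac12(1-a_Y)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big].$$

The quantity inside the expectation is $1-\rho\varphi(a_Y)+O(\rho^2)$, uniformly over $|a_Y|\le1$. Thus $E_{\rm G}(\rho,Q)\ge\rho C-O(\rho^2)$ uniformly on $\mathcal W_C$. MMI decoding attains the random coding exponent, which proves the second claim. ∎

## Appendix D: Proof of Theorem 3

### I. Achievability

Use the pilot fraction $\lambda=\gamma/(V_r+2C)$, followed by a random constant-composition code. Both compositions tend to $Q$. Let $T_1$ and $T_0$ be the empirical channels on the pilots and the data, and put $d_i=D(T_i\|W|Q)$. Decode with the metric $T_1$.

By Markov's inequality, a competitor ties or wins with probability at most $\operatorname{poly}(n)e^{-(1-\lambda)nL}$, where

$$L=\mathbb E_{Q\times T_0}\Big[\log\frac{T_1(Y|X)}{QT_1(Y)}\Big]\ge I(Q,T_0)-D(T_0\|T_1|Q).$$

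We set $L=-\infty$ if the transmitted word has zero metric. There are polynomially many pairs of types, so one code attains on every $W$ the exponent

$$\inf_{T_0,T_1}\big\{\lambda d_1+(1-\lambda)d_0+[(1-\lambda)L-C+\gamma]^+\big\}. \tag{26}$$

Pairs whose first two terms exceed the target $\gamma^2/(2(V_r+2C))$ can be ignored. We may thus assume $d_1=O(\gamma)$ and $d_0=O(\gamma^2)$. The channels in the ball are uniformly positive, so

$$D(T_0\|T_1|Q)=d_1+O(\gamma^{3/2}),\qquad I(Q,T_0)\ge C-\sqrt{2V_rd_0}-O(\gamma^2).$$

The second estimate is the square-root expansion used in [1]. It follows here from convexity of $I(Q,\cdot)$ and the Cauchy–Schwarz inequality. Since $[v]^+\ge\lambda v$, the objective in (26) is at least

$$\lambda\gamma-\lambda^2C+d_0-\lambda\sqrt{2V_rd_0}-O(\gamma^{5/2})\ge\lambda\gamma-\tfrac12\lambda^2(V_r+2C)-O(\gamma^{5/2}).$$

Substituting $\lambda$ proves (13).

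### II. The Converse

Write $W_{\rm s}(z|x)=Q_Z(z)(1+xa_z)$. Let $P$ be a design of a scheme of rate $C-\gamma$, and put $t_u=\mathbb E[X|U=u]$ and $\alpha=\mathbb E[c(t_U)]$. As in Appendix B, we may assume $\alpha\le\gamma$, so $\mathbb E[t_U^2]=O(\gamma)$. Define $s$ and $\tau$ by (19) with $\Lambda'=C$, and set

$$\psi(t)=\mathbb E_{Q_Z}\Big[\frac{t^2a_Z^2}{1-t^2a_Z^2}\Big],\qquad\epsilon^2=\frac{4\tau C}{\psi(1)}=O(\gamma).$$

By (24), with $w_k=\mathbb E[a_Z^{2k}]$ and $d_k=1/(2k(2k-1))$, we have $\psi(t)/\psi(1)\le c(t)/C$. By symmetry, $\psi(t)=\sum_zQ_Z(z)t^2a_z^2/(1+ta_z)$. Hence one of the sets $\{z:a_z>0\}$ and $\{z:a_z<0\}$, which we call $\mathcal A$, satisfies

$$\mathbb E\Big[\sum_{z\in\mathcal A}Q_Z(z)\frac{t_U^2a_z^2}{1+t_Ua_z}\Big]\le\tfrac12\mathbb E[\psi(t_U)]\le\frac{\psi(1)\alpha}{2C}. \tag{27}$$

Label the two copies of $W_{\rm s}$ by $j=\pm1$, and consider

$$W(j,z|x)=\tfrac12Q_Z(z)\big(1+x\,b\,a_z(1+j\epsilon\mathbf 1_{\mathcal A}(z))\big).$$

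By the implicit function theorem, we can choose $b=1-O(\epsilon^2)$ so that $I(Q,W)=C$. Let $\sigma$ change the sign of $j$ when $z\in\mathcal A$ and fix all other outputs. For small $\gamma$, both $W$ and its relabeling by $\sigma$ lie in $\mathcal W_r$.

Dropping $j$ gives the channel $\overline W(z|x)=Q_Z(z)(1+xba_z)$. Since $\varphi''(a)=1/(1-a^2)$,

$$I(Q,\overline W)=C-\tfrac14\epsilon^2\psi(1)+O(\epsilon^4)=C-\tau C+O(\gamma^2).$$

Moreover, $W(j|x,z)=\frac12(1+j\epsilon\zeta(x,z))$, where $\zeta(x,z)=\mathbf 1_{\mathcal A}(z)\,xba_z/(1+xba_z)$. Define $T$ by $T_{UX}=P$ and

$$T(z|u,x)=\overline W(z|x)-sW_{\rm s}(z|x)\big(\log(1+xa_z)-C\big),$$

$$T(j|u,x,z)=\tfrac12\big(1+j\epsilon(\zeta(x,z)-\bar\zeta(u,z))\big),$$

where $\bar\zeta(u,z)=\mathbb E_T[\zeta(X,z)|u,z]$. Then $T(j|u,z)=1/2$, so (a) and (b) of Lemma 1 hold.

The orbit of the output reveals $z$, and reveals $j$ only outside $\mathcal A$, where $j$ is an independent fair bit. Its conditional mutual information with $X$ is therefore $I_T(X;Z|U)$. Expanding around $W_{\rm s}$ gives

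$$I_T(X;Z|U)=C-\alpha-\tau C-sV+O(\gamma^{3/2}).$$

Finally, $\bar\zeta(u,z)=\mathbf 1_{\mathcal A}(z)\,t_ua_z/(1+t_ua_z)+O(\gamma)$. Thus $\mathbb E_T[\bar\zeta^2]$ equals the left side of (27) up to $O(\gamma^{3/2})$. By the chain rule,

$$D(T\|W|P)=\tfrac12s^2V+\tfrac12\epsilon^2\mathbb E_T[\bar\zeta^2]+O(\gamma^3)\le\tau\alpha+\tfrac12s^2V+O(\gamma^{5/2}).$$

These are (21) and (20) with $\Lambda'=C$. The calculation following (21) proves (14). ∎
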